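\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ew}{\mathbb{E}_{\mathrm{w}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}

\title{Peak input of node-wise funnel coupling:\\ Sharp asymptotic bounds and the benefit of random funnels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The node-wise funnel coupling of Lee, Trenn, and Shim synchronizes heterogeneous scalar agents without any knowledge of the network. We study how large its inputs become. The graph is fixed, undirected, and connected, the funnels shrink to zero at most exponentially, and the drifts of the $N$ agents differ by at most $\Delta$ but may vary arbitrarily fast. The amplification factor of an agent is the supremum, over $\Delta$ and the drifts, of its asymptotic peak input divided by $\Delta$. Let the input gains first be one. If all agents use the same funnel and coupling function, the factor is at most $(N-1)/2$, and logarithmic coupling on a path attains this value. If the funnels decay at distinct exponential rates, the factor equals the expected number of records of a random walk on the graph. Independent rates from a common continuous distribution therefore give the mean factor $\frac12+\dots+\frac1N$ on every graph. We prove that no design of this coupling, deterministic or random, guarantees less on all weighted graphs. With unknown time-varying input gains in a fixed interval $[1,\rho]$, $\rho>1$, the worst common design has a factor exponential in $N$, random rates give a polynomial mean, and polynomial growth is unavoidable. Finally, for unit input gains, comparable funnels, and known $N$ and $\Delta$, a logarithmic mean peak is obtained without changing the emergent dynamics.
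\end{abstract}

\noindent\emph{Key words:} synchronization, heterogeneous multi-agents, funnel control, fundamental limitations, randomized design

\section{Introduction}

\subsection{The input needed for synchronization}

Funnel control confines an error to a prescribed region by raising the gain near the boundary of that region \citep{IRS02}. Following a proposal of \citet{ST15}, \citet{LTS22} applied this principle to the diffusive term of each agent in a network. Each agent picks its funnel and its coupling function by itself, and synchronization follows on every connected undirected graph. Their Theorem~3 gives conditions under which the inputs stay bounded even if the funnels shrink to zero.\footnote{Item numbers of \citet{LTS22} refer to the extended arXiv version.} It is proved by contradiction and provides no value for the bound.

An agent also has to be equipped with an actuator, so it matters whether this bound can be made independent of the network. For slowly varying agents the answer is encouraging. Under the hypotheses of Theorem~6 of \citet{LTS22}, which include a bound on the time derivatives of the vector fields, their Appendix~A shows that each input approaches the difference between an emergent vector field and the agent's own. This difference never exceeds the heterogeneity of the agents. The synchronization theorem itself, however, admits disturbances that are merely measurable. We show that in this generality no design has an input-to-heterogeneity ratio that is independent of the network size, and we find the best possible ratio for randomized designs.

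\subsection{System class and amplification factor}

Let $\cN:=\{1,\dots,N\}$ with $N\ge2$. For $t\ge0$ and $i\in\cN$, consider
\begin{equation}\label{eq:sys}
\dot x_i=f_i(t)+g_i(t)u_i,\qquad u_i=\mu_i\Big(\frac{\nu_i}{\psi_i(t)}\Big),\qquad \nu_i=\sum_{j\in\cN}\alpha_{ij}(x_j-x_i),
\end{equation}
where $x_i\in\R$ and $\mu_i(s)=\gamma_i(|s|)s$.

\begin{assum}[graph]\label{as:graph}
The weights $\alpha_{ij}=\alpha_{ji}\ge0$ are constant, $\alpha_{ii}=0$, and the graph is connected.
\end{assum}

\begin{assum}[heterogeneity]\label{as:het}
The drifts $f_i$ and the input gains $g_i$ are measurable and locally bounded. For all $i,j,t$, we have $|f_i(t)-f_j(t)|\le\Delta$ and $1\le g_i(t)\le\rho$.
\end{assum}

\begin{assum}[design]\label{as:design}
Each $\gamma_i:[0,1)\to(0,\infty)$ is continuous, non-decreasing, and unbounded. Each $\psi_i:[0,\infty)\to(0,\infty)$ is continuously differentiable and tends to zero, and $\dot\psi_i/\psi_i$ is bounded.
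\end{assum}

These three assumptions are in force throughout. A \emph{design} is a family $(\psi_i,\mu_i)_{i\in\cN}$ satisfying Assumption~\ref{as:design}. A \emph{solution} is a maximal Carath\'eodory solution in the region $|\nu_i|<\psi_i(t)$, $i\in\cN$; uniqueness is not needed.

The model of \citet{LTS22} has $\rho=1$, and unknown input gains are named there as a topic for future work. Our upper bounds apply to a solution of a system with state-dependent $f_i$ and $g_i$ whenever Assumption~\ref{as:het} holds along that solution. Our lower bounds use only bounded, piecewise constant functions of time.

Given the graph, the design, and $\rho$, we define the \emph{peak input} and the \emph{amplification factor} of agent $i$ by
\[
P_i(\Delta):=\sup\,\limsup_{t\to\infty}|u_i(t)|,\qquad \Gamma_i:=\sup_{\Delta>0}\frac{P_i(\Delta)}{\Delta}.
\]
The first supremum is over all signals satisfying Assumption~\ref{as:het} and all solutions. The upper limit removes the influence of the initial state, which may be arbitrarily close to the funnel boundary.

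\subsection{Related approaches}

The closest results known to us are Theorem~3 of \citet{LTS22} and its counterpart for edge-wise coupling with known input gains \citep[Theorem~2]{LBTS23}. Both assert only that a bound exists. Explicit input bounds for a prescribed performance controller acting on a single plant are given by \citet{SKF26}. For linear networks, limits imposed by size and topology are known in terms of variances \citep{BJMP12,SM16}, and scalable designs with bounds on the synchronization error have been proposed \citep{ACF26}. These works do not treat the peak input of \eqref{eq:sys}. Some growth with $N$ is suggested by the failure of maximal regularity in the supremum norm for linear diffusions \citep{Bai80}, but this gives no constants for nonlinear or heterogeneous couplings.

Several of our tools are borrowed. Summing the diffusive terms over a set of agents is the key step in Theorem~2 of \citet{LTS22}. The relation between Laplacians and random walks is classical \citep{DS84}. The law of the number of records is due to \citet{Ren62}, and random ranks yield harmonic numbers in the same way in graph algorithms \citep{CR79,Coh97}. Our worst-case disturbances resemble the clock signals of a charge pump \citep{Dic76}.

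\subsection{Common versus random funnels}

Let $H_N:=1+\frac12+\dots+\frac1N$. The table summarizes what we prove about $\Gamma_i$. In its last column, $\rho>1$ is fixed and $N\to\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & $\rho=1$ & $\rho>1$\\ \hline
worst common design, worst graph and agent & $(N-1)/2$ & $\Theta(\rho^{N/2})$\\
random rates, mean, every graph and agent & $H_N-1$ & $\Theta(N^{\rho-1})$\\
best random design, mean, worst graph and agent & $H_N-1$ & $\Omega(N^{1-1/\rho})$\\ \hline
\end{tabular}
\end{center}

The first row is attained on the unweighted path by a coupling function proposed in \citet{LTS22}. The second row requires only that each agent draws the decay rate of its funnel at random, so the design remains fully decentralized. For $N=1000$ and $\rho=1$, the two values are $499.5$ and about $6.5$. The third row shows that, for $\rho=1$, this simple rule is exactly optimal.

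\subsection{Paper organization and notation}

Section~\ref{sec:peak} computes the peak input for common and for separated funnels. Section~\ref{sec:lower} gives the lower bound for arbitrary designs. Section~\ref{sec:disc} explains how to randomize a design while keeping its emergent dynamics. The longer proofs are in the appendices.

\emph{Notation:} Each $\mu_i:(-1,1)\to\R$ is an odd increasing homeomorphism. We write
\[
\phi_i(t,b):=\psi_i(t)\mu_i^{-1}(b)
\]
for the value of $\nu_i$ at which $u_i=b$. The map $(x,f)\mapsto(-x,-f)$ preserves solutions, so upper bounds need only be proved for $u_i$ in place of $|u_i|$. Symmetry of the weights gives $\sum_i\nu_i=0$ and
\begin{equation}\label{eq:cut}
\frac{d}{dt}\sum_{i\in I}\nu_i=\sum_{i\in I}\sum_{j\notin I}\alpha_{ij}(\dot x_j-\dot x_i),\qquad I\subseteq\cN.
\end{equation}

The \emph{random walk} steps from $i$ to $j$ with probability $\alpha_{ij}/\sum_l\alpha_{il}$. Expectation over the walk is written $\Ew$, and expectation over a random design is written $\E$. For $k\in A\subsetneq\cN$, let $p^A_{kj}$ be the probability that $j$ is the first vertex outside $A$ visited by the walk from $k$. Let $G^A$ be the inverse of the principal submatrix $\cL_{AA}$ of the Laplacian $\cL$. Then $G^A_{kk}>0$ and $0\le G^A_{kl}\le G^A_{kk}$, and $\nu=-\cL x$ gives
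\begin{equation}\label{eq:green}
\sum_{l\in A}G^A_{kl}\nu_l=\sum_{j\notin A}p^A_{kj}(x_j-x_k).
\end{equation}
For $A=\{k,\dots,N\}$ with $k\ge2$, we abbreviate $p^A_{kj}$ to $p_{kj}$. We often use the following elementary fact.
\begin{itemize}
\item[(F)] If $w$ is absolutely continuous on $[s,T]$ and $\dot w\le-c<0$ almost everywhere on $\{w>0\}$, then $w(t)\le0$ for $s+\max\{w(s),0\}/c\le t\le T$.
\end{itemize}

\section{Peak input under common and separated funnels}\label{sec:peak}

We first check that unknown input gains do not destroy the funnel property. The proof is a barrier version of the argument of \citet[Theorem~2]{LTS22}.

\begin{lem}\label{lem:exist}
Every solution of \eqref{eq:sys} is defined on $[0,\infty)$.
\end{lem}

\begin{proof}
Suppose that a solution has the domain $[0,\omega)$ with $\omega<\infty$. Put $e_i:=\psi_i-\nu_i>0$ and $e_I:=\sum_{i\in I}e_i$. By downward induction on $m$, we find $\delta_m>0$ such that $e_I\ge\delta_m$ on $[0,\omega)$ whenever $|I|=m$. For $m=N$, this follows from $e_\cN=\sum_i\psi_i$.

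Let $\delta_{m+1}$ be given, and let $0<\delta_m<\min\{\delta_{m+1}/2,\min_ie_i(0)\}$. Suppose that $|I|=m$ and $e_I(t)\le\delta_m$. For $j\notin I$ we have $e_j(t)\ge\delta_{m+1}/2$, so $\dot x_j$ has an upper bound independent of $\delta_m$. For $i\in I$ we have $e_i(t)\le\delta_m$, so $\dot x_i$ has a lower bound that tends to infinity as $\delta_m\to0$. By \eqref{eq:cut} and connectivity, a small $\delta_m$ gives $\dot e_I\ge0$ at almost all such times. Hence $e_I\ge\delta_m$ throughout.

The case $m=1$ and its mirror image keep each $\nu_i$ away from $\pm\psi_i$. Thus $\dot x$ is bounded and the solution extends beyond $\omega$, a contradiction.
\end{proof}

For agents that share one design, the worst case is described by the numbers
\[
K_1:=0,\qquad K_2:=\tfrac12,\qquad K_{N}:=1+\rho K_{N-2}\quad(N\ge3).
\]
They satisfy $K_N=(N-1)/2$ for $\rho=1$, and $K_N=\Theta(\rho^{N/2})$ for fixed $\rho>1$.

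\begin{thm}\label{thm:common}
Suppose that $\psi_i=\psi$ and $\mu_i=\mu$ for all $i\in\cN$.
\begin{enumerate}[(a)]
\item On every graph, $\Gamma_i\le K_N$ for all $i\in\cN$.
\item If $\mu(s)=\operatorname{sign}(s)\ln\frac1{1-|s|}$ and the graph is the path with unit weights, then $\Gamma_i=K_N$ at the ends of the path, for every $\psi$.
\end{enumerate}
\end{thm}

The function in (b) is that of Example~2 of \citet{LTS22}. Part (b) is proved in Appendix~\ref{app:common}.

\begin{proof}[Proof of (a)]
Set $b_m:=K_{N-2m+2}\Delta$ and $b_{N+1-m}:=-b_m$ for $1\le m\le(N+1)/2$. Then
\begin{equation}\label{eq:stair}
\sum_{m=1}^N\mu^{-1}(b_m)=0,\qquad \min\{b_m,\rho b_m\}-\max\{b_{m+1},\rho b_{m+1}\}=\Delta\quad(1\le m<N).
\end{equation}
For a given solution, let $s_i:=\nu_i/\psi$ and
\[
\sigma_m:=\limsup_{t\to\infty}\max_{|I|=m}\sum_{i\in I}s_i(t),\qquad d_m:=\sigma_m-\sigma_{m-1}.
\]
We have to show that $d_1\le\mu^{-1}(b_1)$. Suppose not. Since $\sum_md_m=\sigma_N-\sigma_0=0$, there is an $m<N$ with $d_m>\mu^{-1}(b_m)$ and $d_{m+1}\le\mu^{-1}(b_{m+1})$. Choose $\eta>0$, and then $\delta>0$, such that
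\[
d_m-2\delta\ge\mu^{-1}(b_m+2\rho\eta),\qquad d_{m+1}+2\delta\le\mu^{-1}(b_{m+1}+\eta).
\]
Let $t$ be large, $|I|=m$, and $\sum_{i\in I}s_i(t)>\sigma_m-\delta$. Removing an element $i$ from $I$ shows that $s_i\ge d_m-2\delta$. Adding an element $j\notin I$ shows that $s_j\le d_{m+1}+2\delta$. By \eqref{eq:stair}, it follows that $\dot x_i-\dot x_j\ge\rho\eta$.

Because of \eqref{eq:cut} and $\dot\psi\to0$, fact (F) now applies to $\sum_{i\in I}\nu_i-(\sigma_m-\delta)\psi$. Therefore $\sum_{i\in I}s_i\le\sigma_m-\delta$ eventually, for every $I$ of size $m$. This contradicts the definition of $\sigma_m$.
\end{proof}

We turn to funnels whose widths are of different orders. An agent with a narrow funnel reacts quickly, while an agent with a wide funnel holds its input for a comparatively long time. A disturbance can therefore raise the inputs one after another, from the widest funnel to the narrowest.

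Call a step of the random walk a \emph{record} if it leads to a vertex whose index is smaller than all indices visited before, including the starting one. Let $R_k$ be the number of records of the walk started at $k$.

\begin{thm}\label{thm:record}
Suppose that $\psi_{k+1}(t)/\psi_k(t)\to0$ for $1\le k<N$. Then, for every graph, all coupling functions, and every $\Delta>0$,
\[
P_k(\Delta)=c_k\Delta,\qquad\text{where}\quad c_k:=\Ew\sum_{r=0}^{R_k-1}\rho^{\,r}.
\]
In particular, $\Gamma_k=\Ew R_k$ if $\rho=1$.
\end{thm}

\begin{proof}
The strong Markov property gives
\begin{equation}\label{eq:rec}
c_1=0,\qquad c_k=1+\rho\sum_{j<k}p_{kj}c_j\quad(k\ge2).
\end{equation}
Since $|\nu_1|\le\sum_{l>1}\psi_l=o(\psi_1)$, we have $u_1\to0$. For $k\ge2$, take $A=\{k,\dots,N\}$ in \eqref{eq:green} to obtain
\begin{equation}\label{eq:z}
z_k:=\frac1{G^A_{kk}}\sum_{j<k}p_{kj}(x_j-x_k)=\nu_k+o(\psi_k).
\end{equation}

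\emph{Upper bound.} Assume that $P_j(\Delta)\le c_j\Delta$ for $j<k$, and let $\eta>0$. If $t$ is large and $z_k>\phi_k(t,c_k\Delta+3\eta)$, then $u_k\ge c_k\Delta+2\eta$ by \eqref{eq:z}. In that case \eqref{eq:rec} gives
\[
G^A_{kk}\dot z_k\le\Delta+\rho\sum_{j<k}p_{kj}|u_j|-u_k\le-\eta .
\]
Since $\dot\psi_k\to0$, fact (F) shows that $z_k\le\phi_k(t,c_k\Delta+3\eta)$ eventually. Using \eqref{eq:z} again and letting $\eta\to0$, we get $P_k(\Delta)\le c_k\Delta$.

\emph{Lower bound.} At every large integer time $n$, start a burst that consists of the consecutive stages $k=2,\dots,N$. Stage $k$ lasts $\tau_k:=\sqrt{\psi_{k-1}(n)\psi_k(n)}$ and uses
\[
(f_j,g_j)=(\Delta,\rho)\quad\text{for }j<k,\qquad (f_j,g_j)=(0,1)\quad\text{for }j\ge k.
\]
Outside the bursts, let $(f_j,g_j)=(0,1)$. The length of a burst tends to zero, so $\psi_i(t)/\psi_i(n)\to1$ uniformly on it.

We claim that $u_k\ge c_k\Delta-o(1)$ from the end of stage $k$ to the end of the burst, as $n\to\infty$. For $k=1$, this holds on the whole burst. Assume it for all $j<k$, and let $\eta>0$ and $n$ be large. During stage $k$, the inequality $z_k<\phi_k(t,c_k\Delta-3\eta)$ implies $u_k\le c_k\Delta-2\eta$, and hence
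\[
G^A_{kk}\dot z_k=\Delta+\rho\sum_{j<k}p_{kj}u_j-u_k\ge\eta .
\]
Because $|z_k|=O(\psi_k(n))$ and $\psi_k(n)=o(\tau_k)$, fact (F) gives $z_k\ge\phi_k(t,c_k\Delta-3\eta)$ at the end of the stage. The remaining stages last $o(\psi_k(n))$, and $\dot\nu_k$ is bounded by the first part of the proof. So $\nu_k/\psi_k$ changes only by $o(1)$ during them. As $\eta$ is arbitrary, the claim follows.
\end{proof}

\begin{exam}
Let $\psi_k(t)=\e^{-kt}$ on the path $1,2,\dots,N$. Then $R_N=N-1$, so $\Gamma_N=1+\rho+\dots+\rho^{N-2}$. An unfortunate choice of rates thus gives the factor $N-1$ for $\rho=1$, and an exponential factor for $\rho>1$, whatever the coupling functions are.
\end{exam}

Such an ordering is unlikely when the rates are drawn at random. In fact, the graph then drops out of the mean.

\begin{cor}\label{cor:random}
Let $\psi_i(t)=\psi_i(0)\e^{-\lambda_it}$, where the $\lambda_i$ are independent with a common continuous distribution on $(0,\infty)$. For every graph, all coupling functions, and every $i\in\cN$, the following hold.
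\begin{enumerate}[(a)]
\item If $\rho=1$, then $\E\Gamma_i=H_N-1$ and $\E\max_j\Gamma_j\le\e\ln N$.
\item If $\rho>1$, then $1+(\rho-1)\E\Gamma_i=\prod_{m=2}^N\big(1+\frac{\rho-1}{m}\big)\le N^{\rho-1}$.
\end{enumerate}
\end{cor}

\begin{proof}
Almost surely, Theorem~\ref{thm:record} applies with the agents ordered by increasing rate. List the vertices in the order in which the walk from $i$ first visits them. This list is independent of the rates. For $m\ge2$, its $m$-th entry gives a record exactly when its rate is the smallest of the first $m$. These events are independent and have probabilities $1/m$ \citep{Ren62}. Hence $\E\Ew R_i=H_N-1$ and
\[
\E\Ew a^{R_i}=\prod_{m=2}^N\Big(1+\frac{a-1}{m}\Big)\le N^{a-1},\qquad a\ge1.
\]
The choice $a=\rho$ proves (b). For $\rho=1$, Jensen's inequality gives $\exp(\E\max_j\Gamma_j)\le\sum_j\E\Ew\e^{R_j}\le N^{\e}$.
\end{proof}

\begin{rem}[what the disturbance may know]
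The supremum defining $\Gamma_i$ is taken after the rates have been drawn. Corollary~\ref{cor:random} therefore covers disturbances that are tailored to the realized design. Only the graph has to be independent of the draw.
\end{rem}

\section{Lower bound for every design}\label{sec:lower}

We now ask whether other funnels or other coupling functions can do better. A single weighted graph shows that, for $\rho=1$, they cannot. For $0<\eps\le1$, let $\cP_\eps$ be the path on $1,\dots,N$ with the weights $\alpha_{k,k+1}=\eps^k$.

\begin{thm}\label{thm:lower}
For all $N\ge2$, $\rho\ge1$, and $\zeta>0$, there is an $\eps>0$ with the following property. Take any design and assign its $N$ pairs $(\psi_i,\mu_i)$ to the vertices of $\cP_\eps$ by a uniformly random permutation. Then the agent at vertex $1$ satisfies:
\begin{enumerate}[(a)]
\item $\E\Gamma_1\ge H_N-1-\zeta$, if $\rho=1$;
\item $\E\Gamma_1\ge\big((N/2)^{1-1/\rho}-1\big)/(\rho-1)-\zeta$, if $\rho>1$;
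\item $\E P_1(\Delta)\ge(H_N-3)\Delta$ for every $\Delta>0$, if $\rho=1$ and all $\mu_i$ are convex on $[0,1)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Its idea is to regard $\nu_i$ as the charge of a nonlinear capacitor and $u_i$ as its voltage. On a suitable time scale, the first $m$ vertices are almost isolated from the others. The disturbance moves charge from vertex $m$ into the first $m-1$ vertices. For small $\Delta$, their voltage rises by $\Delta$ times the share of vertex $m$ in the total capacity, and this share has mean $1/m$. The step is then repeated on a faster time scale.

Parts (a) and (b) are obtained from small values of $\Delta$. Part (c) shows that tuning convex coupling functions to a known $\Delta$ can save at most $2\Delta$. Both $s/(1-|s|)$ and the logarithmic coupling function are convex on $[0,1)$.

By a \emph{random design} we mean a random choice of a design for which the factors $\Gamma_i$ are measurable. It may depend on $N$ and be correlated across the agents, but it does not depend on the graph. Deterministic designs are included.

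\begin{cor}\label{cor:minimax}
For $\rho=1$ and every $N\ge2$,
\[
\min_{\text{random designs}}\ \sup_{\text{graphs}}\ \max_{i\in\cN}\ \E\Gamma_i=H_N-1,
\]
and the minimum is attained by the random rates of Corollary~\ref{cor:random}.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:lower}(a) to each realization of the design and take the expectation. For at least one of the $N!$ placements of the agents on $\cP_\eps$, the agent at vertex $1$ then has a mean factor of at least $H_N-1-\zeta$. Let $\zeta\to0$ and use Corollary~\ref{cor:random}(a).
\end{proof}

The same averaging, applied to Theorem~\ref{thm:lower}(b), gives the bound $\Omega(N^{1-1/\rho})$ stated in the Introduction.

\section{Discussions on the emergent dynamics}\label{sec:disc}

In this section, $\rho=1$. The emergent vector field of \citet{LTS22} is the solution $h\in[\min_if_i,\max_if_i]$ of
\begin{equation}\label{eq:emer}
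\sum_{i\in\cN}\phi_i(t,h-f_i)=0.
\end{equation}
Under separated funnels we have $u_1\to0$, so the agent with the widest funnel becomes a leader, as in Section~4.2.1 of that paper. This is undesirable if \eqref{eq:emer} was designed for a task such as finding a median. However, \eqref{eq:emer} involves only inputs of size at most $\Delta$, and it turns out to be enough to separate the agents beyond that range.

Let a design with $\psi_i\le r_\psi\psi_j$ for all $i,j$ be given, where $r_\psi$ is a constant. For $\kappa>0$ and $0<\delta<1$, replace $\phi_k$ by
\begin{equation}\label{eq:tail}
\tilde\phi_k(t,b):=(1-\delta^k)\,\phi_k(t,\operatorname{sat}_\kappa b)+\delta^k\phi_k(t,b),
\end{equation}
where $\operatorname{sat}_\kappa$ is the projection onto $[-\kappa,\kappa]$. This defines a design again: the new funnel $\tilde\phi_k(t,\infty)$ is a constant multiple of $\psi_k$, and $\tilde\phi_k(t,b)/b$ is non-increasing in $b>0$. Convexity of the coupling functions is preserved, although they acquire a corner at $|u|=\kappa$. Since $\tilde\phi_k=\phi_k$ for $|b|\le\kappa$, the solution of \eqref{eq:emer} is unchanged whenever $\max_{i,j}|f_i-f_j|\le\kappa$.

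\begin{thm}\label{thm:tail}
Let $\rho=1$, let a design with $\psi_i\le r_\psi\psi_j$ be given, and let $\kappa,\Delta,\zeta>0$. There is a $\delta_0>0$, independent of the graph and of the numbering of the agents, such that for $\delta\le\delta_0$ the design \eqref{eq:tail} satisfies
\[
P_k(\Delta)\le\kappa+(1+\Ew R_k)\Delta+\zeta,\qquad k\in\cN.
\]
If the numbering is uniformly random, then the mean peak input of every agent is at most $\kappa+H_N\Delta+\zeta$.
\end{thm}

The proof is in Appendix~\ref{app:tail}. With $\kappa=\Delta$, the emergent vector field is retained and the mean peak is at most $(H_N+1)\Delta+\zeta$. For convex coupling functions, Theorem~\ref{thm:lower}(c) shows that this is within $4\Delta+\zeta$ of the best possible guarantee. In contrast to random rates, the construction requires a numbering of the agents and an agreed value of $\delta$, which depends on $N$, $\Delta$, and the given design.

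\section{Conclusion}

Node-wise funnel coupling can be designed without knowing the size of the network, but its worst-case amplification necessarily grows with that size. For unit input gains, the sharp bound over common designs is $(N-1)/2$. The best guarantee in the mean is $H_N-1$, and independent random decay rates attain it on every graph. All these statements concern the asymptotic peak under arbitrarily fast disturbances. We have not determined the optimal deterministic design, or the exact factor of the common coupling function $s/(1-|s|)$. For $\rho>1$, the optimal exponent of $N$ is only located between $1-1/\rho$ and $\rho-1$.

\appendix

\section{Worst-case disturbances on a path}

Theorems~\ref{thm:common}(b) and~\ref{thm:lower} rest on one construction. Fix a design on $\cP_\eps$ and numbers $0<\eta<\Delta$, and put
\[
M:=2N\rho^N\Delta,\qquad \chi:=3\rho NM\eps/\eta .
\]
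For an integer time $n$, abbreviate $\phi_i(b):=\phi_i(n,b)$. A \emph{plan} at time $n$ is a sequence of at most $N$ vectors in $[-M,M]^N$ with the following two properties. The first vector satisfies
\begin{equation}\label{eq:start}
\sum_{i\in\cN}\phi_i(\ell_i)\le0,\qquad \max_i\ell_i-\min_i\ell_i\le\Delta-\eta .
\end{equation}
Each further vector $\ell'$ is a \emph{lift} of its predecessor $\ell$. This means that, for some $1\le m<N$ and some $y$ with $\max_{i\le m}\ell_i\le y\le M$,
\[
\ell_i'=y-\eta\quad(i\le m),\qquad \ell'_{m+1}=(y-\Delta)/\rho,\qquad \ell'_i=\ell_i\quad(i>m+1),
\]
and
\begin{equation}\label{eq:lift}
(1+\chi)\sum_{i\le m}\big[\phi_i(y)-\phi_i(\ell_i)\big]\le\phi_{m+1}(\ell_{m+1})-\phi_{m+1}\Big(\frac{y-\Delta}{\rho}\Big).
\end{equation}
The \emph{value} of a plan is the first entry of its last vector. Condition \eqref{eq:lift} says that vertex $m+1$ releases enough charge to fill the first $m$ vertices and to cover a leak of relative size $\chi$.

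\begin{lem}\label{lem:plan}
If there is a plan of value $v_n$ at every large integer time $n$, then $P_1(\Delta)\ge\limsup_nv_n$.
\end{lem}

\begin{proof}
Let $Q_k:=\sum_{i\le k}\nu_i$. Then $Q_0=Q_N=0$, and $\dot Q_k=\eps^k(\dot x_{k+1}-\dot x_k)$ for $1\le k<N$. Put $B_k(\ell):=\sum_{i\le k}\phi_i(\ell_i)$ and $\Psi:=\sum_i\psi_i(n)$. Starting at time $n$, we run one stage for each vector $\ell$ of the plan. Each stage has constant $f$ and $g$, lasts $O(\Psi)$, and ends with $Q\ge B(\ell)$ componentwise. At all other times, $(f_i,g_i)=(0,1)$.

The total duration tends to zero as $n\to\infty$. So $\psi_i(t)/\psi_i(n)\to1$ during the stages, and, uniformly in $|b|\le M$,
\begin{equation}\label{eq:freeze}
\nu_i\le\phi_i(b)\ \Rightarrow\ u_i\le b+o(1),\qquad \nu_i\ge\phi_i(b)\ \Rightarrow\ u_i\ge b-o(1).
\end{equation}
After the last stage we have $\nu_1=Q_1\ge\phi_1(v_n)$, and the lemma follows.

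It remains to construct the stages. In each of them, we compare $Q$ with a barrier $\beta$ that is affine in time, with $\beta_0=0$. If $Q\ge\beta$ and $Q_k=\beta_k$ for some $1\le k<N$, then
\begin{equation}\label{eq:touch}
\nu_k\le\beta_k-\beta_{k-1},\qquad \nu_{k+1}\ge\beta_{k+1}-\beta_k .
\end{equation}
The function $Q$ is continuously differentiable within a stage. Hence $Q\ge\beta$ persists if it holds initially, $\beta_N\le0$ throughout, and $\dot Q_k>\dot\beta_k$ at every such contact.

\emph{First stage.} Take $f_i=i\eta/N-\ell_i$ and $g_i=1$, which is admissible by \eqref{eq:start}. For $k\ge1$, let $\beta_k=B_k(\ell)-r$, where $r$ decreases from $2\Psi$ to $0$ at the rate $\eps^N\eta/(2N)$. Then $Q\ge\beta$ initially, and $\beta_N\le0$. At a contact, \eqref{eq:freeze} and \eqref{eq:touch} give $\dot Q_k\ge\eps^k(\eta/N-o(1))>\dot\beta_k$.

\emph{Stage for a lift.} Suppose that $Q\ge B(\ell)$. Take $(f_i,g_i)=(0,1)$ for $i\le m$, and $(f_i,g_i)=(\Delta,\rho)$ for $i>m$. Put
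\[
\tilde\ell_i:=y-\frac{m+1-i}{m}\,\eta\quad(i\le m),\qquad \tilde\ell_i:=\ell_i'\quad(i>m),\qquad D:=\sum_{i\le m}\big[\phi_i(y)-\phi_i(\ell_i)\big].
\]
Let $r$ decrease from $D\le2\Psi$ to $0$ at the rate $\eps^m\eta/N$, and let
\[
\beta_k=B_k(\tilde\ell)-r\quad(1\le k\le m),\qquad \beta_k=B_k(\tilde\ell)+\chi r\quad(k>m).
\]
Initially, $\beta\le B(\ell)$. For $k\le m$ this holds because $\tilde\ell_i\le y$ and all terms of $D$ are non-negative, and for $k>m$ it follows from \eqref{eq:lift}. As $\beta_N$ does not increase, it stays non-positive.

At a contact with $k\le m$, \eqref{eq:touch} gives $\nu_k\le\phi_k(\tilde\ell_k)$ and $\nu_{k+1}\ge\phi_{k+1}(\tilde\ell_{k+1})$. Since $\Delta+\rho\tilde\ell_{m+1}=y$, we obtain
\[
\dot Q_k\ge\eps^k(\eta/m-o(1))>\eps^m\eta/N=\dot\beta_k .
\]
At a contact with $k>m$, we have $\nu_{k+1}\ge\phi_{k+1}(\ell_{k+1})$ and $\nu_k\le\phi_k(\ell_k)$. For $k=m+1$, the latter holds because $\beta_{m+1}-\beta_m\le\phi_{m+1}(\ell'_{m+1})+(1+\chi)D\le\phi_{m+1}(\ell_{m+1})$. Thus
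\[
\dot Q_k\ge-\eps^{m+1}\rho(2M+o(1))>-3\rho M\eps^{m+1}=\dot\beta_k .
\]
The stage therefore ends with $Q\ge B(\tilde\ell)\ge B(\ell')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:common}(b)}\label{app:common}

Here $\eps=1$ and $\mu^{-1}(b)=1-\e^{-b}$ for $b\ge0$. Let $\eta=\eta_0\Delta$ with $0<\eta_0\le1/(4\rho)$. Then $\chi=6N^2\rho^{N+1}/\eta_0$ does not depend on $\Delta$, and we take $\Delta$ so large that
\begin{equation}\label{eq:large}
\e^{\eta}-1\ge(1+\chi)N .
\end{equation}
Let $q:=\lfloor N/2\rfloor$. Start with the vector whose first $q$ entries are $\Delta/2-\eta$, whose last $q$ entries are $\eta-\Delta/2$, and whose middle entry, for odd $N$, is $0$. It satisfies \eqref{eq:start}.

For $m=N-q-1,\dots,1$, perform the lift with $y=\Delta+\rho(\ell_{m+1}-\eta)$. By induction, before each lift we have $\ell_1=\dots=\ell_m\ge\eta$, $\ell_{m+1}\in\{0,\ell_1\}$, and $\ell_1\le y\le K_N\Delta\le M$. The left side of \eqref{eq:lift} is at most $(1+\chi)N\psi(n)\e^{-\ell_1}$. The right side equals $\psi(n)\e^{-\ell_1}(\e^\eta-1)$ if $\ell_{m+1}=\ell_1$, and $\psi(n)\e^{-\eta}(\e^\eta-1)$ if $\ell_{m+1}=0$. In both cases, \eqref{eq:large} implies \eqref{eq:lift}.

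Each lift produces the first entry $\Delta+\rho\ell_{m+1}-(\rho+1)\eta$. For even $N$ there are $q-1$ lifts, beginning from $K_2\Delta-\eta$. For odd $N$ there are $q$ lifts, beginning from $\ell_{m+1}=0=K_1\Delta$. The value is therefore $(K_N-O(\eta_0))\Delta$, with a constant depending only on $N$ and $\rho$. Lemma~\ref{lem:plan} and $\eta_0\to0$ give $\Gamma_1\ge K_N$. \qed

\begin{rem}[size of the heterogeneity]
For $\rho=1$, the value of this plan is exactly $(N-1)(\Delta-2\eta)/2$. With $\eta_0=1/4$, condition \eqref{eq:large} shows that $P_1(\Delta)\ge(N-1)\Delta/4$ as soon as $\Delta\ge12\ln(3N)$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\sqrt\eps\le1/(2\rho N)$ and $\eta=\sqrt\eps\,\Delta$, so that $\chi=6N^2\rho^{N+1}\sqrt\eps$. All constants in $O(\cdot)$ below depend only on $N$ and $\rho$. Indices refer to the vertices of $\cP_\eps$. There are finitely many assignments, so Lemma~\ref{lem:plan} gives $\E P_1(\Delta)\ge\limsup_n\E v_n$. It thus suffices to bound $\E v_n$ from below, uniformly in $n$.

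\emph{Parts (a) and (b).} Start with the zero vector and $a_N:=0$. For $m=N-1,\dots,1$, the first $m+1$ entries of the current vector equal some $a_{m+1}\ge-N\eta$. Choose
\begin{equation}\label{eq:y}
y\in[a_{m+1},\ \Delta+\rho a_{m+1}]\quad\text{such that equality holds in \eqref{eq:lift}.}
\end{equation}
This is possible: the interval is non-empty, both sides of \eqref{eq:lift} are non-negative on it, the left side vanishes at its left end, and the right side vanishes at its right end. Perform the lift and set $a_m:=y-\eta$. All entries, and all $y$, lie in $[-2\Delta,N\rho^N\Delta]$. We thus obtain a plan with $v_n=a_1$.

Put $C_i:=\psi_i(n)/\gamma_i(0)$, $w_m:=C_m/(C_1+\dots+C_m)$, and $\theta:=1-1/\rho$. As $\Delta\to0$, we have $\phi_i(b)=C_i(b+o(\Delta))$, uniformly in $n$ and in $|b|\le M$. Dividing the equality in \eqref{eq:lift} by $C_1+\dots+C_{m+1}$ gives
\[
(1+\chi)(1-w_{m+1})(y-a_{m+1})=w_{m+1}\Big(a_{m+1}-\frac{y-\Delta}{\rho}\Big)+o(\Delta).
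\]
Since $1-\theta w_m\ge1/\rho$, it follows that $a_1/\Delta=A_1+O(\sqrt\eps)+o(1)$, uniformly in $n$, where
\[
A_N:=0,\qquad A_{m-1}:=\frac{A_m+w_m/\rho}{1-\theta w_m}.
\]
Exchangeability gives $\E w_m=1/m$. For $\rho=1$, we have $A_1=\sum_{m\ge2}w_m$, and so $\E A_1=H_N-1$. For $\rho>1$, we have
\[
1+(\rho-1)A_1=\prod_{m=2}^N\frac1{1-\theta w_m}\ge\exp\Big(\theta\sum_{m=2}^Nw_m\Big).
\]
By Jensen's inequality, the mean of this quantity is at least $\e^{\theta(H_N-1)}\ge(N/2)^\theta$. Fix $\eps$ such that the term $O(\sqrt\eps)$ is at most $\zeta$ in absolute value, and let $\Delta\to0$. This proves (a) and (b).

\emph{Part (c).} Now each $\phi_i$ is concave on $[0,\infty)$. Let $W_m:=\sum_{i\le m}\phi_i(\Delta/2)$, and let $m^*$ be the largest $m\ge0$ with $W_m\le(\frac12-\sqrt\eps)W_N$. If $m^*=0$, use the plan that consists of the zero vector. Otherwise, start with $\ell_i=\Delta/2$ for $i\le m^*$ and $\ell_i=\eta-\Delta/2$ for $i>m^*$. This vector satisfies \eqref{eq:start}, because $\phi_i(\Delta/2-\eta)\ge(1-2\sqrt\eps)\phi_i(\Delta/2)$.

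Set $a_{m^*}:=\Delta/2$. For $m=m^*-1,\dots,1$, choose $y$ as in \eqref{eq:y}, but perform the lift only if $y-\eta>a_{m+1}$. The first $m$ entries then equal $a_m:=\max\{a_{m+1},y-\eta\}\ge\Delta/2$.

To estimate this step, write $a:=a_{m+1}$. Let $C_i>0$ now denote the right derivative of $\phi_i$ at $a$, and define $w_{m+1}$ from these numbers as before. We have
\[
\phi_i(b)\le\phi_i(a)+C_i(b-a)\qquad\text{for all }b\ge-a .
\]
For $b\ge0$ this is concavity. For $-a\le b<0$ it follows from $\phi_i(a)\ge C_ia$ and $\phi_i(|b|)\ge C_i|b|$. Since $a\ge\Delta/2$, the inequality applies to both $b=y$ and $b=y-\Delta$. The equality in \eqref{eq:lift} then yields
\[
(1+\chi)(1-w_{m+1})(y-a)\ge w_{m+1}\big(\Delta-(y-a)\big),
\]
and hence $a_m-a_{m+1}\ge\Delta w_{m+1}/(1+\chi)-\eta$.

Fix $m\ge2$ and condition on the pairs assigned to the vertices $m+1,\dots,N$. This determines the event $\{m^*\ge m\}$ and, on that event, the number $a_m$. The remaining pairs are in uniformly random order, so the conditional mean of $w_m$ is $1/m$. By Markov's inequality, $m^*<m$ has probability at most $m/((\frac12-\sqrt\eps)N)$. Therefore
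\[
\frac{\E v_n}{\Delta}\ge\sum_{m=2}^N\Big(\frac1m-\frac2N\Big)-O(\sqrt\eps)=H_N-3+\frac2N-O(\sqrt\eps),
\]
which is at least $H_N-3$ for small $\eps$. \qed

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

Let $\eta:=\zeta/(3N)$ and $b_k:=\kappa+(1+\Ew R_k)(\Delta+3\eta)$. By \eqref{eq:rec},
\begin{equation}\label{eq:b}
b_k=\kappa+\Delta+3\eta+\sum_{j<k}p_{kj}(b_j-\kappa),\qquad k\in\cN,
\end{equation}
where the sum is empty for $k=1$. Choose $\delta_0\in(0,1)$ such that $Nr_\psi\delta_0\le\mu_i^{-1}(b)-\mu_i^{-1}(b-\eta)$ for all $i$ and all $b\in[\kappa,\kappa+N(\Delta+3\eta)]$. For $\delta\le\delta_0$, this gives
\begin{equation}\label{eq:sep}
\sum_{l>k}\delta^l\psi_l(t)\le\tilde\phi_k(t,b_k)-\tilde\phi_k(t,b_k-\eta).
\end{equation}
We show by induction on $k$ that $u_k\le b_k$ for all large $t$. As $1+R_k\le N$, this proves the first assertion. The second then follows from $\E\Ew R_k=H_N-1$, which holds for each fixed agent as in Corollary~\ref{cor:random}.

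Fix $k$ and assume the claim for $j<k$. Put $e_k:=\nu_k-\tilde\phi_k(t,b_k)$, and put $e_l:=\nu_l-\tilde\phi_l(t,\kappa)$ for $l>k$. By \eqref{eq:tail}, $e_l\le\delta^l\psi_l$ for $l>k$. We replace the fixed set $A$ in the proof of Theorem~\ref{thm:record} by the continuation set of an obstacle problem. For each $t$, let $V\in\R^N$ minimize
\[
\tfrac12V^\top\cL V-\sum_{l\ge k}e_lV_l\qquad\text{subject to}\quad V\ge0,\quad V_j=0\ \ (j<k).
\]
The objective is coercive on the feasible set; for $k=1$, this uses $\sum_le_l<0$. The optimality conditions say that $(\cL V)_l\ge e_l$ for $l\ge k$, with equality on $A^*:=\{l:V_l>0\}$. They imply $A^*\ne\cN$, since the entries of $\cL V$ sum to zero. They also imply
\begin{equation}\label{eq:zero}
l\ge k,\ V_l=0\quad\Longrightarrow\quad e_l\le(\cL V)_l\le0 .
\end{equation}

For every $A\ne\cN$ with $k\in A\subseteq\{k,\dots,N\}$, we have $\cL_{AA}V_A\ge(\cL V)_A\ge e_A$. Hence $V_k\ge z_A:=\sum_{l\in A}G^A_{kl}e_l$, with equality for $A=A^*$ if $V_k>0$. So $V_k=\max\{0,\max_Az_A\}$ is locally absolutely continuous. At almost every time with $V_k>0$, its derivative equals that of $z_A$ for the current set $A=A^*$.

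Consider such a time, and let it be large. From $z_{A^*}>0$ and $G^{A^*}_{kl}\le G^{A^*}_{kk}$, we get $e_k>-\sum_{l>k}\delta^l\psi_l$. Thus $u_k\ge b_k-\eta$ by \eqref{eq:sep}. For $j>k$ outside $A^*$, \eqref{eq:zero} gives $u_j\le\kappa$. For $j<k$, we have $u_j\le b_j$ and $p^{A^*}_{kj}\le p_{kj}$. Differentiating \eqref{eq:green}, and using $\dot\psi_l\to0$ and \eqref{eq:b}, we find
\[
\dot V_k\le\Delta+\kappa+\sum_{j<k}p_{kj}(b_j-\kappa)-(b_k-\eta)+o(1)=-2\eta+o(1).
\]
By (F), $V_k=0$ for all large $t$. Then \eqref{eq:zero} gives $e_k\le0$, that is, $u_k\le b_k$. \qed

\end{document}
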